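# What Delayed Composite Anonymous Feedback Reveals About a Reward Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with stochastic delayed composite anonymous feedback (SDCAF), an adversary spreads each random reward over $d$ time steps and the player sees only aggregates. The mean of an arm is known to be learnable at the usual rate. We determine what else can be learned, by studying the regret for an arbitrary continuous utility of the reward.

For every fixed $d\ge2$, a polynomial utility of degree $k\ge2$ has minimax regret $\Theta(K^{2^{-k}}T^{1-2^{-k}})$ with $K$ arms and horizon $T$. No non-polynomial utility admits regret $O(T^{1-\delta})$ for any $\delta>0$. In general, the regret per step is bounded above and below in terms of polynomial approximation at degree $(1+o(1))\log_2\ln T$. In particular, the optimal regret for Lipschitz utilities is $\Theta(T/\ln\ln T)$, and $n$ pulls determine a reward distribution to Wasserstein accuracy $\Theta(1/\ln\ln n)$.

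## 1 Introduction

A player in a Multi-Armed Bandit (MAB) problem learns about an arm by observing samples of its reward. In many applications these samples are never seen, because the effect of an action arrives gradually and overlaps with the effects of other actions. Pike-Burke et al. [14] modelled this with randomly delayed, aggregated rewards. Cesa-Bianchi et al. [7] considered non-stochastic losses that are split over several steps. Garg and Akash [9] combined random rewards with adversarial splitting in the SDCAF setting and obtained regret $O(\sqrt{TK\log K}+Kd\log T)$.

The motivation for random rewards in [9] is a clinical trial in which patients respond differently to the same medicine. Such a trial is concerned with more than the average response. A medicine that helps everyone moderately differs from one that helps a few people greatly, even if the means agree. Spreading preserves the total reward, which is why the mean survives. We ask how much of the rest of the distribution survives.

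To make this precise, we score an arm with reward $R$ by its expected utility $\mathbb E\,U(R)$. Without spreading ($d=1$), the minimax regret is of order $\sqrt T$ for every non-constant continuous $U$. For any fixed $d\ge2$ and $K\ge2$, the rates are as follows.

| Utility $U(x)$ | Order of the minimax regret |
|---|---|
| $x$ | $\sqrt T$ (known [9]) |
| polynomial of degree $2,3,4,\dots$ | $T^{3/4},\ T^{7/8},\ T^{15/16},\dots$ |
| $1-e^{-x}$ | $T\,(\ln T)^{-(1+o(1))\log_2\ln\ln T}$ |
| $\min\{x,x_0\}$, with $0<x_0<1$ | $T/\ln\ln T$ |

The new entries all follow from one upper bound and one lower bound, each valid for every continuous $U$. The upper bound uses a filter that estimates the $k$-th moment at rate $n^{-2^{-k}}$. The lower bound uses an adversary that postpones rewards by only one step. Its constant does not depend on $k$, so $k$ may grow with the horizon. Together they show that, in the minimax sense, the feedback reveals about $\log_2\ln T$ moments.

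### 1.1 Related Work

The closest work is [9], whose model we use. Wang et al. [17] removed the need to know $d$. Wan et al. [16] proved a $\tilde\Omega(T^{2/3})$ lower bound for adversarial losses with adaptive splitting. Their adversary, like ours, uses the undelivered amount as a buffer that masks differences between arms. These papers and [7, 14] all measure cumulative reward or loss. Risk-aware bandits with individually observed rewards are studied in [6, 15].

With one arm, our question is a finite-sample relative of Rényi's stochastic geyser problem. Bártfai [3] showed that an infinite sequence of partial sums, observed with errors $o(\log n)$, determines a step distribution that has exponential moments. That result concerns identifiability, whereas we need rates.

Our lower bound builds a causal coupling, a notion studied in adapted optimal transport (see, e.g., [2]). It uses the duality between moment matching and polynomial approximation, as in [5, 12]. Our index analysis follows the pattern of MOSS [1], and we pass from moments to Wasserstein distance as in [11].

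## 2 Problem Definition

There are $K\ge2$ arms with unknown distributions $\nu_1,\dots,\nu_K$ on $[0,1]$. At step $t$ the player selects an arm $i_t$, and a reward $R_t\sim\nu_{i_t}$ is drawn independently of the past. The adversary then writes $R_t=\sum_{s=0}^{d-1}R_t^{(s)}$ with $R_t^{(s)}\ge0$. The player observes only
$$X_t=\sum_{s=0}^{d-1}R_{t-s}^{(s)},$$
where terms with $t-s\le0$ are zero.

The split of $R_t$ may depend on private randomness and on everything up to step $t$, including $i_t$ and $R_t$. It may not depend on future rewards. The pending reward $Q_t=\sum_{s\le t}(R_s-X_s)$ satisfies
$$0\le Q_t\le d,\qquad X_t+Q_t=R_t+Q_{t-1}.\tag{1}$$

Let $U:[0,1]\to[0,1]$ be a known continuous utility, and let $u_i=\int U\,d\nu_i$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_i u_i-u_{i_t}\Big).$$
The minimax regret $\mathcal R_T^*(U)$ is its infimum over players, after taking the supremum over distributions and adversaries. The choice $U(x)=x$ gives the objective of [9].

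For an interval $I$, define
$$E_k(U;I)=\min_{\deg P\le k}\ \max_{x\in I}|U(x)-P(x)|,\qquad E_k(U)=E_k(U;[0,1]).$$
A closed interval with midpoint $x_0\in(0,1)$ is *short* if its length is positive and at most $\min\{x_0,1-x_0\}/12000$. For a signed measure $\theta$, we write $\|\theta\|$ for the total mass of $|\theta|$.

## 3 Algorithms

Algorithm 1 estimates the moments $\alpha_j=\mathbb ER^j$ of one arm. Algorithm 2 calls it in phases to minimize regret. We describe the ideas first and then state the guarantees.

Let $\phi(\lambda)=\mathbb Ee^{\lambda R}$, so that $\prod_t e^{\lambda R_t}/\phi(\lambda)$ is Wald's martingale. If we replace $\phi$ by its Taylor polynomial of degree $l-1$, the coefficient of $\lambda^l$ in this product gains a drift of $\alpha_l/l!$ per step. By (1), using $X_t$ in place of $R_t$ changes the product only by a boundary factor.

The drift is hidden by noise from the lower coefficients, so these must be damped. Damping creates a bias that the adversary can exploit. We balance the two effects by letting each coefficient remember for roughly the square of the time of the one below it.

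> **Algorithm 1: Nested moment filter**
>
> **Input:** an arm, an order $k$, and a segment length $n\ge d^2$.
>
> **For** stages $l=1,\dots,k$:
>
> **Step 1.** Set $\hat\phi(\lambda)=1+\sum_{1\le j<l}\hat\alpha_j\lambda^j/j!$ and $Z(\lambda)=1$. Set $\gamma_0=\gamma_l=0$, and $\gamma_j=d^{-2}(d^2/n)^{2^{j-l}}$ for $1\le j<l$.
>
> **Step 2.** Pull the arm $n$ times. After each observation $X_t$, update the power series $Z=\sum_jZ_j\lambda^j$ by
> $$Z\leftarrow\Big(\sum_{j=0}^l(1-\gamma_j)Z_j\lambda^j\Big)\frac{e^{\lambda X_t}}{\hat\phi(\lambda)}\pmod{\lambda^{l+1}}.$$
>
> **Step 3.** Let $\hat\alpha_l$ be the projection of $l!\,Z_l/n$ onto $[0,1]$.

Algorithm 2 replaces $U$ by a polynomial and runs an optimistic rule with doubling phases. Its parameters are
$$M_k=2\cdot6^k(200k2^k)^{k^2},\qquad \Delta=M_k\,d^{k-2}\Big(\frac{Kd^2}{T}\Big)^{2^{-k}},\qquad\rho_m=\frac{Kd^22^m}{T}.$$

> **Algorithm 2: Phased UCB for a utility**
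>
> **Input:** $T$, $d$, an order $k\ge2$, and a polynomial $P(x)=\sum_{j\le k}c_jx^j$ attaining $E_k(U)$.
>
> **Phase $m$ of arm $i$:** run Algorithm 1 with $n=d^22^m$, and set the index
> $$B_i=c_0+\sum_{j=1}^kc_j\hat\alpha_j+\Delta/\sqrt{\rho_m}.$$
>
> **Step 1.** Run phase $0$ of every arm.
>
> **Step 2.** Until time $T$, select an arm with the largest index and run its next phase.

### 3.1 Error Analysis for Algorithm 1

**Lemma 1.** *Let Algorithm 1 start at any stopping time. For every adversary, every $q\ge2$ and every $j\le k$, conditionally on the past,*
$$\big(\mathbb E|\hat\alpha_j-\alpha_j|^q\big)^{1/q}\le(100kq)^{k^2}\,d^{j-2}\,(d^2/n)^{2^{-j}}.$$

The proof, in Appendix A, multiplies the filter by $e^{\lambda Q_t}$. The resulting process is driven by the true rewards, and the adversary enters only through the damping terms.

### 3.2 Regret Analysis for Algorithm 2

**Theorem 1.** *There is an absolute constant $C$ such that, for every continuous $U$ and every $k\ge2$, Algorithm 2 satisfies*
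$$\mathcal R_T\le 2T\,E_k(U)+e^{Ck^3}d^{k-2}\,T\Big(\frac{Kd^2}{T}\Big)^{2^{-k}}.$$

Appendix B gives the proof. Using Lemma 1 with $q=2^{k+1}$ avoids logarithmic factors in both $K$ and $T$.

## 4 Lower Bound and Minimax Rates

The main step is to disguise one reward distribution as another, online and with a bounded buffer.

**Lemma 2.** *For each $k\ge2$ there is a probability measure $\chi$ on $[-12,12]$ with the following property. Let $n\ge1$ and $\epsilon=n^{-2^{-k}}$. Let $\pi_0,\pi_1$ be probability measures on $[-\frac1{400},\frac1{400}]$ that have the same first $k-1$ moments and satisfy $\|\pi_1-\pi_0\|\le2\epsilon$. Put*
$$\nu=\tfrac{16}{17}\chi+\tfrac1{17}\pi_0,\qquad\tilde\nu=\tfrac{16}{17}\chi+\tfrac1{17}\pi_1.$$
*Then some randomized procedure reads i.i.d. samples $R_1,R_2,\ldots$ from $\tilde\nu$, outputs $V_t$ before reading $R_{t+1}$, and satisfies:*

1. *almost surely, $|\sum_{s\le t}(R_s-V_s)|\le24$ for all $t$;*
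2. *$\mathbb P((V_1,\dots,V_n)\in H)\ge0.9\,\nu^{\otimes n}(H)-0.01$ for every measurable $H$.*

The proof is in Appendix C, and its idea is as follows. The procedure controls the conditional law of its buffer given its outputs. A drift of size $\epsilon$ in the $k$-th moment of this law can be exchanged for centered noise of size $\epsilon$ in moment $k-1$. Confining that random walk takes a drift of size $\epsilon^2$, which is exchanged for noise in moment $k-2$, and so on. Only noise of size $\epsilon^{2^{k-1}}$ reaches the zeroth moment, which is the player's likelihood ratio.

**Theorem 2.** *Let $d\ge2$ and $T\ge K\ge2$. For every continuous $U$, every short interval $I$ and every $k\ge2$,*
$$\mathcal R_T^*(U)\ge\frac{T}{200}\,E_{k-1}(U;I)\Big(\frac KT\Big)^{2^{-k}}.$$

Combining the two theorems gives the rates stated in the introduction.

**Corollary 1.** *Fix $d\ge2$. In (b)–(d), also fix $K$ and let $T\to\infty$.*

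*(a) If $U$ is a polynomial of degree $k\ge2$, then $\mathcal R_T^*(U)=\Theta(K^{2^{-k}}T^{1-2^{-k}})$, uniformly over $T\ge K\ge2$.*

*(b) Every continuous $U$ has $\mathcal R_T^*(U)=o(T)$. The regret is $O(T^{1-\delta})$ for some $\delta>0$ if and only if $U$ is a polynomial.*

*(c) Let $k_T=\lceil\log_2\ln T\rceil$. For large $T$, every continuous $U$ and every short $I$,*
$$\frac{E_{k_T}(U;I)}{600}\le\frac{\mathcal R_T^*(U)}T\le2E_{k_T-\lceil5\log_2k_T\rceil}(U)+e^{-k_T^4}.$$

*(d) Every Lipschitz $U$ has $\mathcal R_T^*(U)=O(T/\ln\ln T)$, and this order is attained by $U(x)=\min\{x,x_0\}$ for each $x_0\in(0,1)$. For $U(x)=1-e^{-x}$,*
$$\mathcal R_T^*(U)=T(\ln T)^{-(1+o(1))\log_2\ln\ln T}.$$

**Corollary 2.** *Fix $d\ge2$, and suppose one arm is pulled $n$ times. For fixed $k\ge2$, the minimax expected error for its $k$-th moment is $\Theta(n^{-2^{-k}})$. The minimax expected Wasserstein-1 error for its distribution is $\Theta(1/\ln\ln n)$.*

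Appendix D proves Theorem 2 and both corollaries.

## 5 Conclusion and Future Work

Adversarial spreading costs little when the player wants to maximize the mean. For every non-affine continuous utility, a single step of spreading already raises the regret to $\Omega(T^{3/4})$. For a utility as simple as a capped reward, the horizon needed to reach a given regret per step is doubly exponential in its inverse.

Two questions are not settled here. Our lower bound uses $d=2$, so it does not match the dependence on $d$ in Theorem 1. It also measures approximation on interior intervals, so it can be loose for utilities whose only singularities are at $0$ or $1$.

## Appendix A: Error Analysis for Algorithm 1

Burkholder's inequality [4] and Minkowski's inequality give, for martingale differences $D_t$ and $q\ge2$,
$$\Big\|\sum_tD_t\Big\|_q\le q\Big(\sum_t\|D_t\|_q^2\Big)^{1/2}.\tag{2}$$

**Proof of Lemma 1.** Put $\kappa=50q$ and $e_j=d^{j-2}(d^2/n)^{2^{-j}}$, which is nondecreasing in $j$. Let $\Gamma_1=1$ and
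$$\Gamma_{l+1}=\max\{\Gamma_l,\ |\hat\alpha_l-\alpha_l|/e_l\}.$$
We show that, conditionally on the history before stage $l$,
$$\|\hat\alpha_l-\alpha_l\|_q\le l!\,\kappa^l\,\Gamma_l\,e_l.\tag{3}$$
Averaging over earlier stages then gives $\|\Gamma_{l+1}\|_q\le(2l\kappa)^l\|\Gamma_l\|_q$. Hence $\|\Gamma_{k+1}\|_q\le(100kq)^{k^2}$, which proves the lemma.

Fix $l$, and write $\Gamma=\Gamma_l$ and $\eta=(d^2/n)^{2^{-l}}\le1$. If $\Gamma\eta>1$, then $l\ge2$ and $\Gamma e_l>1$, so (3) is trivial. Assume from now on that $\Gamma\eta\le1$.

Define the nondecreasing scales $w_j=\eta^{1-2^j}$, so that $w_0=1$. For $1\le j<l$ we have $\gamma_j=\eta^{2^j}/d^2$. Therefore
$$\frac{\eta}{d^2\gamma_j}=\frac{w_{j-1}}{d\sqrt{\gamma_j}}=w_j\quad(1\le j<l),\qquad\frac{n\eta}{d^2}=\frac{\sqrt n\,w_{l-1}}d=w_l.\tag{4}$$

*The corrected filter.* Number the steps of the stage $1,\dots,n$. Substitute $\lambda/d$ for $\lambda$, which commutes with damping, and call the resulting filter $Z_t$. The estimate before projection is now $l!\,d^lZ_{n,l}/n$. Working modulo $\lambda^{l+1}$, define
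$$W_t=Z_te^{\lambda Q_t/d},\qquad\bar W_t=\Big(\sum_j(1-\gamma_j)Z_{t,j}\lambda^j\Big)e^{\lambda Q_t/d},\qquad H_t=\frac{e^{\lambda R_t/d}}{\hat\phi(\lambda/d)}.$$
By (1), $W_t=\bar W_{t-1}H_t$. The series $H_t$ is independent of the history before step $t$. All these series have constant coefficient $1$, and $|W_{0,j}|\le1$.

Coefficientwise in absolute value, $e^{\lambda R_t}$ is dominated by $1/(1-\lambda)$, and $1/\hat\phi$ is dominated by $(1-\lambda)/(1-2\lambda)$. Thus $|H_{t,i}|\le(2/d)^i$. Expanding $\phi/\hat\phi=1+(\phi-\hat\phi)/\hat\phi$ gives, for $1\le i\le l$,
$$\mathbb EH_{t,i}=\mathbf 1_{\{i=l\}}\frac{\alpha_l}{l!\,d^l}+h_i,\qquad|h_i|\le(2/d)^i\,\Gamma e_i=\frac{2^i\,\Gamma\,\eta^{2^{l-i}}}{d^2}.$$
For $1\le j\le l$ we obtain
$$W_{t,j}=(1-\gamma_j)W_{t-1,j}+\mathbf 1_{\{j=l\}}\frac{\alpha_l}{l!\,d^l}+\mathrm I_t+\mathrm{II}_t+\mathrm{III}_t,\tag{5}$$
where
$$\mathrm I_t=\sum_{i<j}(\gamma_j-\gamma_i)Z_{t-1,i}\frac{(Q_{t-1}/d)^{j-i}}{(j-i)!},$$
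$$\mathrm{II}_t=\sum_{i=1}^j\bar W_{t-1,j-i}\,h_i,\qquad\mathrm{III}_t=\sum_{i=1}^j\bar W_{t-1,j-i}\,(H_{t,i}-\mathbb EH_{t,i}).$$
The terms $\mathrm{III}_t$ are martingale differences.

*The lower coefficients.* We claim that $\|W_{t,i}\|_q\le\kappa^iw_i$ for all $t$ and all $i<l$. This is clear for $i=0$. Suppose it holds for all $i<j$, where $j\le l$. Since $Z_t=W_te^{-\lambda Q_t/d}$ and $Q_t\le d$, summing geometric series gives
$$\|Z_{t,i}\|_q\le2\kappa^iw_i,\qquad\|\bar W_{t,i}\|_q\le4\kappa^iw_i\qquad(i<j).$$

We also have $|\gamma_j-\gamma_i|\,w_i\le\eta/d^2$ for $i<j$. For $i=0$ this holds because $\gamma_j\le\eta/d^2$. For $i\ge1$ it follows from $0\le\gamma_j\le\gamma_i$ and (4). Finally, $w_{j-i}\,\eta^{2^{l-i}}$ is at most $\eta^2$ when $j<l$, and equals $\eta$ when $j=l$. These facts and $\Gamma\eta\le1$ give
$$\|\mathrm I_t\|_q\le\frac{4\kappa^{j-1}\eta}{d^2},\qquad\|\mathrm{II}_t\|_q\le\frac{16\kappa^{j-1}\eta}{d^2}\cdot\begin{cases}1&j<l\\ \Gamma&j=l,\end{cases}\qquad\|\mathrm{III}_t\|_q\le\frac{32\kappa^{j-1}w_{j-1}}d.$$

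For $j<l$, unroll (5). Both $\sum_{s\ge0}(1-\gamma_j)^s$ and $\sum_{s\ge0}(1-\gamma_j)^{2s}$ are at most $1/\gamma_j$. By (2) and (4),
$$\|W_{t,j}\|_q\le1+(20+32q)\kappa^{j-1}w_j\le\kappa^jw_j.$$
This proves the claim.

*The top coefficient.* For $j=l$, sum (5) over $t\le n$ and apply (2) and (4). Also use $\|Z_{n,l}-W_{n,l}\|_q\le2\kappa^{l-1}w_{l-1}$. The result is
$$\Big\|Z_{n,l}-\frac{n\alpha_l}{l!\,d^l}\Big\|_q\le(23+32q)\kappa^{l-1}\Gamma w_l\le\kappa^l\Gamma w_l.$$
Since $d^lw_l/n=e_l$ and projection cannot increase the error, (3) follows. ∎

## Appendix B: Regret Analysis for Algorithm 2

**Proof of Theorem 1.** We may assume $T\ge Kd^2$, since otherwise the bound exceeds $T$.

We have $|P|\le2$ on $[0,1]$. V. Markov's inequality [8] bounds each $|c_j|$ by twice the absolute value of the corresponding coefficient of the shifted Chebyshev polynomial $\mathsf T_k(2x-1)$. Hence $\sum_j|c_j|\le2\mathsf T_k(3)\le2\cdot6^k$.

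For the analysis, let the last phase run to completion. Let $\delta_{i,m}$ be the absolute error of the estimate of $\int P\,d\nu_i$ from phase $m$ of arm $i$. Set $\delta_{i,m}=0$ if that phase never starts. Lemma 1 with $q=2^{k+1}$ gives
$$\|\delta_{i,m}\|_q\le\Delta\rho_m^{-2^{-k}}.$$
Write $b_m=\Delta/\sqrt{\rho_m}$. We apply $(x-b)_+\le x^r/b^{r-1}$ with $r=4$ and with $r=q$, and obtain
$$\mathbb E(\delta_{i,m}-b_m)_+\le\Delta\rho_m^{1/2}\quad(\rho_m\le1),\qquad\mathbb E(\delta_{i,m}-\Delta)_+\le\Delta\rho_m^{-2}\quad(\rho_m>1).\tag{6}$$

Let $i^*$ maximize $\int P\,d\nu_i$, and let $\xi=\sup_m(\delta_{i^*,m}-b_m)_+$. Since $\rho_m$ doubles with $m$, (6) gives
$$\mathbb E\xi\le\Delta\sum_{\rho_m\le1}\rho_m^{1/2}+\Delta+\Delta\sum_{\rho_m>1}\rho_m^{-2}\le7\Delta.$$

When arm $i$ starts phase $m+1$, its index is at least that of $i^*$. Each pull in that phase therefore has regret at most
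$$2E_k(U)+\xi+2\Delta+(b_m+\delta_{i,m}-2\Delta)_+.$$
The phase has length $2k\rho_mT/K$. The last term has expectation at most $2\Delta\rho_m^{-1/2}$ if $\rho_m\le1$, and at most $\Delta\rho_m^{-2}$ otherwise. Summed over arms and phases, it contributes at most
$$2kT\Delta\Big(2\sum_{\rho_m\le1}\rho_m^{1/2}+\sum_{\rho_m>1}\rho_m^{-1}\Big)\le18kT\Delta.$$
The initial phases cost at most $Kkd^2\le kT\Delta$. Thus $\mathcal R_T\le2TE_k(U)+(9+19k)T\Delta$, and $(9+19k)M_k\le e^{Ck^3}$. ∎

## Appendix C: Construction of the Adversary

### C.1 Confining a random walk

The next lemma keeps a walk with steps of size $s$ inside $(-1,1)$, using a drift that is typically of order $s^2$.

**Lemma 3.** *Let $q\ge2$, $\Lambda=4q$ and $\Phi(x)=(1-x)^{-q}+(1+x)^{-q}$. For $|x|<1$ and $0\le s\le1/(2\Lambda)$, define*
$$Y(x,s)=\frac1{\max\{1-|x|,\Lambda s\}},\qquad r(x,s)=\Lambda s^2\,Y(x,s)\operatorname{sgn}(x),$$
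*where $\operatorname{sgn}(0)=1$. Then $Y\ge1$ and $|r|\le s$. If $\mathbb E\zeta=0$ and $|\zeta|\le s$, then $|x-r+\zeta|<1$ and*
$$\mathbb E\Phi(x-r+\zeta)-\Phi(x)\le q^2s^2\big(21-\tfrac12Y^{q+2}\big).$$

**Proof.** The bounds on $Y$ and $r$ are immediate. By symmetry assume $x\ge0$, and put $D=1-x$. Since $(1-1/\Lambda)^{q+2}\ge1/2$, Taylor's theorem gives
$$(1+z)^{-q}\le1-qz+\tfrac32q^2z^2\qquad(z\ge-1/\Lambda).\tag{7}$$
Note that $\mathbb E(\zeta-r)^2\le2s^2$ and $x-r+\zeta\ge-2s>-1$. Apply (7) with $z=(\zeta-r)/(1+x)$. The term $(1+x)^{-q}$ increases in expectation by at most $qr+3q^2s^2\le7q^2s^2Y$.

We next show that the term $D^{-q}$ decreases in expectation by at least $q^2s^2Y^{q+2}$.

*Case $D\ge\Lambda s$.* Here $Y=1/D$ and $z=(r-\zeta)/D\ge-1/\Lambda$, so the new point is below $1$. By (7), the expected change is at most $(-4q^2+3q^2)s^2D^{-q-2}$.

*Case $D<\Lambda s$.* Here $r=s$. The new distance to $1$ lies in $[D,D+2s]$ and has mean $D+s$. By convexity, the expected decrease is at least
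$$\tfrac12D^{-q}\big(1-(1+\tfrac1{2q})^{-q}\big)\ge\tfrac16Y^q=\tfrac{16}6q^2s^2Y^{q+2}.$$

The lemma now follows from $7Y\le21+\frac12Y^{q+2}$. ∎

### C.2 Proof of Lemma 2

Set $p=1/17$, $q=4^{k-1}$, $\Lambda=4^k$ and $\sigma=\epsilon/(3\Lambda)$. We write $f\cdot\mu$ for the measure with density $f$ relative to $\mu$.

**Step 1: the measures.** Let $\mu_0$ be uniform on $[-10,10]$, and let $\upsilon$ be uniform on $[-1/k,1/k]$. Define
$$\mathsf c=\tfrac12(\delta_{1/k}+\delta_{-1/k}),\qquad\mathsf s=\tfrac12(\delta_{1/k}-\delta_{-1/k}),\qquad\mu=\mu_0*\upsilon^{*k},\qquad\chi=\mathsf c*\mu.$$
The densities of $\mu_0$ and $\mu$ are at most $1/20$. The measure $\chi*\mu$ is the triangular law $\mu_0*\mu_0$ convolved with a law on $[-3,3]$. Its density is therefore at least $1/80$ on $[-12,12]$.

For $0\le j<k$, put $g_j=\mathsf s^{*j}*\mathsf c^{*(k-1-j)}$. Then $g_0$ is a probability measure and $|g_j|\le g_0$. For $j\ge1$, the measure $g_j$ has mass zero and
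$$\mathsf c*g_j=\mathsf s*g_{j-1}.\tag{8}$$

Let $\theta=\pi_1-\pi_0$ and $\Theta(x)=\int\frac{(x-y)_+^{k-1}}{(k-1)!}\,\theta(dy)$. Because the moments match, $\Theta$ vanishes outside $[-\frac1{400},\frac1{400}]$, and $\|\Theta\|_1\le2\epsilon\,200^{-k}/k!$. As distributions, $\Theta^{(k)}=\theta$ and $\upsilon'=-k\mathsf s$. Hence
$$\theta*\mu=(-k)^k\,\mathsf s*\Theta*\mu_0*g_{k-1},\qquad k^k\|\Theta\|_1\le2\epsilon(e/200)^k.\tag{9}$$

**Step 2: states.** A *state* consists of numbers $a_0,\dots,a_{k-1}$ and a function $\tau$ such that
$$|a_0-10k|\le2,\qquad|a_j|<1\ \ (j\ge1),\qquad\|\tau\|_\infty\le\sigma/2,\qquad\int\tau\,d\mu=0.$$
It is *active* if $|a_0-10k|\le1$. Associate with it the measures
$$G=\sum_{j=0}^{k-1}a_jg_j,\qquad A=\mu*G+(\tau\cdot\mu)*g_{k-1}.$$
Since $A\ge(a_0-k)\,\mu*g_0$, the measure $A$ is positive. It has mass $a_0$ and is supported in $[-12,12]$. Also $\|G\|\le12k$. The conditional law of the buffer will be $A/a_0$.

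Define
$$F=p\,\big[(-k)^k\,\mathsf s*\Theta*\mu_0*G+\pi_1*(\tau\cdot\mu)\big].$$
Expanding $\tilde\nu*A$ and using (9) gives
$$\tilde\nu*A=\nu*\mu*G+(1-p)\,\mathsf c*(\tau\cdot\mu)*\mu*g_{k-1}+F*g_{k-1}.\tag{10}$$
The signed measure $F$ has mass zero and is supported in $[-12,12]$. Its density is bounded in absolute value by
$$\frac p{20}\Big(24k\epsilon(e/200)^k+\frac\sigma2\Big)\le\frac{p\sigma}{20},$$
because $144k(e/50)^k\le1$ for $k\ge2$. The lower bound on the density of $\chi*\mu$ now lets us write
$$F=(1-p)\,f\cdot(\chi*\mu),\qquad\|f\|_\infty\le\frac{4p}{1-p}\,\sigma=\frac\sigma4.\tag{11}$$
Put $\bar f(v)=\int f(v+x)\,\mu(dx)$. Since $F$ has mass zero, $\int\bar f\,d\chi=0$.

**Step 3: transitions.** Given an active state, set $s_{k-1}=\sigma$. For $j=k-1,\dots,1$, define
$$r_j=r(a_j,s_j),\qquad s_{j-1}=|r_j|,$$
using Lemma 3. Set $r_0=0$. Every $s_j$ is at most $\sigma\le1/(2\Lambda)$.

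Draw a label $\omega$ from the following reference law $\Pi$, which does not depend on the state. The label determines an output $V$ and a new state $(a^+,\tau^+)$.

- With probability $p$, the label is *rough* and consists of $V\sim\pi_0$. Set $a^+=a$ and $\tau^+=0$.
- With probability $1-p$, the label is *smooth* and consists of a uniform sign $\xi$ and an independent $y\sim\mu$. Set $V=y+\xi/k$ and
$$a_j^+=a_j-r_j+\xi r_{j+1}\qquad(0\le j\le k-2),$$
$$a_{k-1}^+=a_{k-1}-r_{k-1}+\tau(y)+\bar f(V),\qquad\tau^+(x)=f(V+x)-\bar f(V).$$

Under $\Pi$, the output $V$ has law $\nu$. Given a smooth label, the noise added to $a_j-r_j$ is centered and bounded by $s_j$. Lemma 3 and (11) show that $(a^+,\tau^+)$ is again a state.

Its associated measure $A^+$ satisfies the exact identity
$$\mathbb E_\Pi[\delta_V*A^+]=\tilde\nu*A.\tag{12}$$
To check this, note that $A^+=\mu*G$ for a rough label. For a smooth label,
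$$A^+=\mu*G+\mu*\sum_{j=1}^{k-1}r_j(\xi g_{j-1}-g_j)+\tau(y)\,\mu*g_{k-1}+\big(f(V+\cdot)\cdot\mu\big)*g_{k-1}.$$
Convolve with $\delta_V$ and average over labels. The terms $\mu*G$ from the two types of label give $\nu*\mu*G$. The sum over $j$ gives zero by (8). The term containing $\tau(y)$ gives the second term of (10). The last term gives $F*g_{k-1}$ by (11). This proves (12).

**Step 4: the state stays active.** Start from $a_0=10k$, $a_1=\dots=a_{k-1}=0$ and $\tau=0$. Run $n$ transitions with independent labels from $\Pi$. If the state becomes inactive, freeze it and set all later $s_j$ and $r_j$ to zero.

For a process $z$, write $\langle z\rangle=\frac1n\sum_{t=1}^n\mathbb Ez(t)$ and $[z]_m=\langle|z|^m\rangle^{1/m}$. Fix $1\le j<k$ and let $Y_j=Y(a_j,s_j)$. Lemma 3 bounds the conditional expected increment of $\Phi(a_j)$ by
$$(1-p)\,q^2s_j^2\big(21-\tfrac12Y_j^{q+2}\big).$$
The process $\Phi(a_j)$ starts at the minimum of $\Phi$. Summing over time therefore gives $\langle s_j^2Y_j^{q+2}\rangle\le42\langle s_j^2\rangle$. For $2\le m\le q/2$, the Cauchy–Schwarz and Jensen inequalities yield
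$$\langle|r_j|^m\rangle=\Lambda^m\langle s_j^{2m}Y_j^m\rangle\le\Lambda^m\langle s_j^2Y_j^{2m}\rangle^{1/2}\langle s_j^{4m-2}\rangle^{1/2}\le7\Lambda^m[s_j]_{4m}^{2m}.$$
Consequently,
$$3\Lambda[r_j]_m\le\big(3\Lambda[s_j]_{4m}\big)^2.$$
Apply this with $m=2\cdot4^{j-1}$ for $j=1,\dots,k-1$. Since $s_j=|r_{j+1}|$ for $j<k-1$ and $s_{k-1}\le\sigma$, we get
$$3\Lambda[r_1]_2\le(3\Lambda\sigma)^{2^{k-1}}=\epsilon^{2^{k-1}}=n^{-1/2}.$$
The coordinate $a_0$ is a martingale with increments bounded by $|r_1|$. By Chebyshev's inequality,
$$\Pi^{\otimes n}(\text{the state becomes inactive})\le n[r_1]_2^2\le\frac1{9\Lambda^2}<0.01.\tag{13}$$

**Step 5: the online procedure.** For an active state, define
$$J(d\omega,db)=\Pi(d\omega)\,A^+(db)/a_0.$$
By (12), this is a probability measure under which $V+b$ has law $\tilde\nu*(A/a_0)$.

Draw an initial buffer $L_0$ from the law $A/a_0$ of the initial state. On reading $R_t$, draw $(\omega_t,L_t)$ from a regular conditional law [10] of $J$ given $V+b=R_t+L_{t-1}$. Output $V_t=V(\omega_t)$ and update the state. Once the state is inactive or $t>n$, output $V_t=R_t$ instead.

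We claim that, while the procedure runs, $L_t$ given $\omega_1,\dots,\omega_t$ has the law $A/a_0$ of the current state. If this holds at time $t-1$, then $R_t+L_{t-1}$ has conditional law $\tilde\nu*(A/a_0)$. Hence $(\omega_t,L_t)$ has conditional law $J$, which proves the claim at time $t$. It also shows that $\omega_t$ has conditional density $a_0(t)/a_0(t-1)$ relative to $\Pi$.

The differences $R_t-V_t=L_t-L_{t-1}$ telescope, and $|L_t|\le12$. This proves property 1.

On label sequences that stay active through time $n$, the density relative to $\Pi^{\otimes n}$ is $a_0(n)/(10k)\ge0.9$. Under $\Pi^{\otimes n}$ the outputs have law $\nu^{\otimes n}$. Property 2 now follows from (13). ∎

## Appendix D: Proofs of the Minimax Bounds

**Proof of Theorem 2.** By the Hahn–Banach and Riesz theorems (see [5, 12]), there are probability measures $\pi_\pm$ on $I$ with the same first $k-1$ moments and
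$$\int U\,d(\pi_+-\pi_-)=2E_{k-1}(U;I).$$
Let $n=\lceil3T/(2K)\rceil$ and $\epsilon=n^{-2^{-k}}$. Put $\pi_0=\pi_-$ and $\pi_1=(1-\epsilon)\pi_-+\epsilon\pi_+$.

Let $x_0$ be the midpoint of $I$, and let $\beta=\min\{x_0,1-x_0\}/60$. Since $I$ is short, Lemma 2 applies in the coordinate $(x-x_0)/\beta$. It gives laws $\nu,\tilde\nu$ on $[48\beta,1]$ with utility gap
$$\int U\,d(\tilde\nu-\nu)=\tfrac2{17}\,\epsilon\,E_{k-1}(U;I).$$

In instance $0$, every arm has law $\nu$ and we set $V_t=R_t$. In instance $i$, arm $i$ has law $\tilde\nu$ and its successive rewards are passed through the procedure of Lemma 2 to produce $V_t$. The other arms are treated as in instance $0$. In every instance the adversary chooses
$$R_t^{(1)}=24\beta+\sum_{s\le t}(R_s-V_s),\qquad R_t^{(0)}=R_t-R_t^{(1)}.$$
This is legal because $0\le R_t^{(1)}\le48\beta\le R_t$. The player observes $X_1=V_1-24\beta$, and $X_t=V_t$ for $t\ge2$.

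Let $N_i$ count the pulls of arm $i$. Choose $i$ with $\mathbb E_0N_i\le T/K$, so that $\mathbb P_0(N_i<n)\ge1/3$. The event $\{N_i<n\}$ is determined by the player's randomness, the reward sequences of the other arms, and the first $n$ outputs for arm $i$. Conditioning on the first two and using property 2 gives $\mathbb P_i(N_i<n)\ge0.29$.

On this event, at least $T/4$ pulls go to other arms. Since $n\le5T/(2K)$ and $k\ge2$, we have $\epsilon\ge0.79\,(K/T)^{2^{-k}}$. The theorem follows from $0.29\cdot\frac14\cdot\frac2{17}\cdot0.79>\frac1{200}$. ∎

For the corollaries we use three classical facts [8, 13].

- (Jackson) $E_k(U)=O(1/k)$, uniformly over 1-Lipschitz $U$.
- (Bernstein) $E_k(|x|;[-1,1])=\Theta(1/k)$.
- (Bernstein) If $U\in C^{k+1}(I)$, then $E_k(U;I)=2(|I|/4)^{k+1}|U^{(k+1)}(z)|/(k+1)!$ for some $z\in I$.

**Proof of Corollary 1.** For (a), we have $E_k(U)=0$ and $E_{k-1}(U;I)>0$ for every short $I$. Apply Theorems 1 and 2.

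For (c), apply Theorem 2 with $k=k_T$, noting that $(K/T)^{2^{-k_T}}\ge1/e$ and $E_{k_T-1}\ge E_{k_T}$. Apply Theorem 1 with $k=k_T-\lceil5\log_2k_T\rceil$. Then $2^{-k}\ln T\ge k_T^5/2$. The second term in Theorem 1 is thus at most $T\exp(O(k_T^3)-k_T^5/2)$, which is below $Te^{-k_T^4}$ for large $T$.

For (b), sublinear regret follows from (c) and the Weierstrass theorem. Polynomials have regret $O(T^{1-\delta})$ by Theorem 1. Conversely, suppose the regret is $O(T^{1-\delta})$, and choose $k\ge2$ with $2^{-k}<\delta$. Theorem 2 forces $U$ to be a polynomial of degree less than $k$ on every short interval. These polynomials agree on overlaps, so $U$ is one polynomial on $(0,1)$, and by continuity on $[0,1]$.

For (d), combine (c) with Jackson's theorem for the upper bound. Since $\min\{x,x_0\}=(x+x_0-|x-x_0|)/2$, the second fact gives the matching lower bound on a short interval centered at $x_0$. For $U(x)=1-e^{-x}$, the third fact shows that both sides of (c) are $\exp(-(1+o(1))k_T\ln k_T)$, which is the stated rate. ∎

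**Proof of Corollary 2.** For the lower bounds, use the pair $\nu,\tilde\nu$ and the adversaries from the proof of Theorem 2, with the given $n$. By property 2, an event with probability at least $2/3$ under $\nu$ has probability at least $0.59$ under $\tilde\nu$. Under one of the two laws, any estimator therefore errs by at least half their separation with probability at least $1/3$.

Taking $U(x)=x^k$ separates the $k$-th moments by $\Omega(n^{-2^{-k}})$. Taking $U(x)=|x-\frac12|$ and $k=\lceil\log_2\ln n\rceil$, with $I$ centered at $\frac12$, gives $W_1(\nu,\tilde\nu)=\Omega(1/k)$.

The upper bound for moments is Lemma 1 with segments of length $\lfloor n/k\rfloor$. For the distribution, take $k=\lfloor\frac12\log_2\ln n\rfloor$. Choose a law $\hat\nu$ on $[0,1]$ whose first $k$ moments are closest to $(\hat\alpha_j)$ in the maximum norm. Kantorovich duality, Jackson's theorem and the coefficient bound in Appendix B give
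$$W_1(\hat\nu,\nu)\le O(1/k)+4\cdot6^k\max_{j\le k}|\hat\alpha_j-\alpha_j|.$$
By Lemma 1, the last term has expectation at most $\exp(O(k^3)-\Omega(\sqrt{\ln n}))$, which is $o(1/k)$. ∎
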